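# Limits of Simplicity Bias in Lazy Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Morwani et al. (2023) formalized simplicity bias as dependence on a low dimensional projection of the input (LD-SB). For 1-hidden layer networks in the rich regime, they proved LD-SB on every dataset in their independent features model (IFM) with linear margin $\gamma\ge1$. In the lazy regime, they proved it on one point mass dataset, for $\gamma\ge7$.

We determine how far the lazy result extends. (i) For every $\gamma\ge1$, we construct an IFM dataset in $\mathbb R^d$ on which the rich classifier uses one direction, while the lazy classifier, at any fixed depth, uses all $d$. A separation of $1$ versus $(1-o(1))d$ already holds with $d^4$ samples. (ii) For a general family of symmetric IFM datasets, we find the lazy classifier as $d\to\infty$, and the exact fraction of directions that it uses. (iii) On the point mass dataset, the sharp threshold is $\gamma=\sqrt{2\pi-1}$, where the number of directions drops from $\Omega(d)$ to $1$. With two or more hidden layers, it is $\Omega(d)$ for every $\gamma=o(\sqrt d)$. All our lower bounds hold against arbitrary orthogonal projections.

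## 1 Introduction

Neural networks often base their predictions on one simple feature, even when many others are equally predictive. Shah et al. (2020) demonstrated this *simplicity bias* (SB) on data with one linearly separable coordinate and many "slab" coordinates, each of which separates the classes only non-linearly.

Morwani et al. (2023) gave a definition of SB that needs no prior notion of a feature. A model has LD-SB if a projection $P$ of rank much smaller than $d$ determines its output, although the complementary projection $P_\perp=I-P$ suffices for classification. Their rich regime theorem covers a whole class of distributions. Their lazy regime theorem covers a single dataset, and is offered as evidence that LD-SB occurs without feature learning. This leaves open whether it extends to the whole class, to smaller margins, or to deeper networks.

**Contributions.** To rule out LD-SB, one must exclude every low rank projection. We therefore study the following quantity.

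**Definition 1.1 (Dependence rank).** For a classifier $f$ and an orthogonal projection $P$, let
$$\operatorname{err}(f,P)=\max_{y,y'\in\{\pm1\}}\Pr\big[\,y f(Px+P_\perp x')\le0\,\big],$$
where $x,x'$ are drawn independently from classes $y,y'$. Let $\operatorname{rk}_\delta(f)$ be the least rank of a projection with $\operatorname{err}(f,P)\le\delta$.

For balanced labels, the $P_\perp$-randomized accuracy of Morwani et al. lies between $1-\operatorname{err}$ and $1-\operatorname{err}/4$. Thus LD-SB requires $\operatorname{rk}_\delta(f)\ll d$ for small $\delta$. Our results are as follows.

- **The largest possible separation.** On one IFM dataset, the rich classifier has rank $1$ and the lazy classifier has rank exactly $d$ (Theorem 4.1).
- **An exact characterization.** On symmetric datasets, the lazy classifier converges to an explicit affine function of the linear coordinate and the norm of the other coordinates (Theorem 4.2). This determines its rank (Theorem 4.3). The rank can exceed $0.99d$ even with bounded densities and slab coordinates in $[-1,1]$.
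- **The sharp margin and the role of depth.** The constant $7$ of Morwani et al. can be lowered to $\sqrt{2\pi-1}\approx2.30$ and no further. Their lazy theorem is false at every greater depth (Theorem 4.5).

**Why the lazy regime?** It isolates the effect of the architecture from that of feature learning. If LD-SB held equally in both regimes, it would be a property of ReLU networks as such. Our results show that its validity across IFM depends on feature learning.

**Paper organization.** Sections 2 and 3 cover earlier work and background. Section 4 states the main results, Section 5 treats input scaling and robustness, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Simplicity bias.** The closest work is Morwani et al. (2023). We reuse their dual distribution in the rich regime, and their reduction of the point mass problem to two linear equations. One estimate in their Appendix A.2 already implies, up to rounding, that the projection onto the first coordinate fails for $\gamma$ below $2.3$. We show that this value is sharp, and that below it all projections of rank $o(d)$ fail. Lyu et al. (2021) and Tsoy and Konstantinov (2024) prove other forms of SB under small initialization.

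**Shortcuts in the lazy regime.** Pezeshki et al. (2021), Hermann et al. (2024) and Lim et al. (2026) use the neural tangent kernel (NTK) to explain preferences between given features. Our question is whether any low dimensional subspace determines the predictions.

**Failures of low rank bias.** Timor et al. (2023) show that gradient flow need not minimize rank. Ardeshir et al. (2023) show that minimum variation norm interpolants of parity are not ridge functions. In our examples the variation norm does select a ridge function, and the kernel norm does not.

**Kernels in high dimension.** Rotation invariant kernels are known to reduce to their low order terms in high dimension (El Karoui, 2010; Donhauser et al., 2021). These terms detect differences between class covariances (Liao and Couillet, 2017). Theorem 4.2 rests on the same principle, applied to a hard margin problem over the entire support. Theorem 4.1 exploits the linear growth of ReLU predictors along rays, studied by Xu et al. (2021).

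## 3 Preliminaries

### 3.1 Basic notions

Write $n=d-1$ and $x=(x_1,z)$ with $z\in\mathbb R^n$. When a $d\times d$ matrix acts on $z$, we identify $z$ with $(0,z)$. Let $\phi(u)=u_+=\max(u,0)$.

The bias is represented by appending a constant $\beta>0$ to the input:
$$\tilde x=(x,\beta),\qquad \rho(x)=\|\tilde x\|,\qquad \hat x=\tilde x/\rho(x).$$
Morwani et al. take $\beta=1$. Other values amount to dividing the inputs by $\beta$. Limits are taken as $d\to\infty$, and $O_p,o_p$ denote bounds in probability.

### 3.2 Infinite width classifiers

Let $S$ be the support of the distribution, or a training sample when one is specified.

**Rich regime.** A *rich classifier* is a function $f(x)=\mathbb E_{(W,a)\sim\nu}[a\,\phi(\langle W,\tilde x\rangle)]$, where the probability measure $\nu$ on $\mathbb S^{d+1}$ maximizes $\min_{(x,y)\in S}yf(x)$. Chizat and Bach (2020) relate these maximizers to limits of gradient flow.

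**Lazy regime.** Put $\psi(u)=\frac1\pi\big(u(\pi-\arccos u)+\sqrt{1-u^2}\big)$ and $\Sigma_0(u)=\kappa_0(u)=u$. Define
$$\Sigma_l=\psi\circ\Sigma_{l-1},\qquad \kappa_l=\kappa_{l-1}\cdot(\psi'\circ\Sigma_{l-1})+\Sigma_l .$$
The NTK with $L\ge1$ hidden ReLU layers is
$$K(x,x')=\rho(x)\rho(x')\,\kappa(\langle\hat x,\hat x'\rangle),\qquad\kappa=\kappa_L$$
(Jacot et al., 2018; Bietti and Mairal, 2019). The *lazy classifier* is the unique function of least norm in its RKHS $\mathcal H$ with $yf(x)\ge1$ on $S$. For $L=\beta=1$, these are the two classifiers studied by Morwani et al. The depth $L$ is fixed throughout.

Since $\psi(0)=1/\pi$ and $\psi'(u)=\frac12+\frac1\pi\arcsin u$, we have $\kappa(u)=\sum_jc_ju^j$ on $[-1,1]$, with all $c_j\ge0$, $c_0,c_1,c_2>0$ and $\kappa(1)=L+1$. In particular,
$$|\kappa(u)-c_0-c_1u|\le\kappa(1)u^2,\qquad \omega_L:=\frac{c_1}{\kappa(1)-c_0}\in(0,1).\tag{1}$$

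## 4 Characterization of SB in the lazy regime

### 4.1 Datasets

By an *IFM dataset* we mean a distribution with bounded support that satisfies the following conditions of Morwani et al.

- The coordinates are independent given $y$.
- In each class, the minimum of the support of $yx_1$ is $\gamma>0$.
- For each $i\ge2$, the support of $x_i$ contains $0$ in the negative class and $\pm1$ in the positive class.
- For some $i\ge2$, these two supports are disjoint.

We use three families.

**The point mass dataset $D$.** This is the dataset of their lazy theorem. The negative class is the point $x^-=(-\gamma,0)$. The positive class is uniform on $\{\gamma\}\times\{\pm1\}^n$. Labels are balanced.

**The two-scale dataset $D_p$.** For $0<p<1$, start from $D$ and multiply each coordinate of $z$ by $d^2$, independently with probability $p$.

**Symmetric datasets.** These are IFM datasets in which, given $y$, all coordinates of $z$ have the same symmetric law $q_y$. These laws, and the laws of $x_1$, do not depend on $d$. Let $\sigma_y^2$ be the variance of $q_y$, and set
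$$s=\min_{u\in\operatorname{supp}q_+}|u|,\qquad t=\max_{u\in\operatorname{supp}q_-}|u|,\qquad r_0=\frac{s+t}2,\qquad\theta=\frac{(s-t)_+}{s+t}.$$
Disjointness gives $s>0$.

### 4.2 Main result

Our main result says that, however large the fixed linear margin is, a lazy classifier can depend on every direction.

**Theorem 4.1.** *Fix $L\ge1$, $\gamma\ge1$ and $\beta=1$, and let $0\le\delta<1/8$.*

1. *For all large $d$, every rich classifier on $D_{1/2}$ has $\operatorname{rk}_0=1$, while the lazy classifier has $\operatorname{rk}_\delta=d$.*
2. *Choose $p$ with $(1-p)^n=1/d$, and train on $N\ge d^4$ independent samples from $D_p$. With probability tending to one, every rich classifier has $\operatorname{rk}_0=1$, while the lazy classifier has*
$$\operatorname{rk}_\delta\ge d-1-d/\log_2d.$$

In part 1, the identity is the only projection that preserves the lazy predictions.

### 4.3 Symmetric datasets

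We next identify what the lazy classifier computes. Put $r(x)=\|z\|/\sqrt n$ and
$$G_B=\{x:\ |x_1|\le B,\ \ \|z\|^2\ge d/B,\ \ \|z\|_4^4\le Bd\}.$$
When $t>0$ and $B$ is large, this set contains most data points and most mixed points, whatever the projection.

**Theorem 4.2.** *Fix $L$, $\beta$ and a symmetric dataset with $t>0$. For every $B$, the lazy classifier $f$ satisfies $\sup_{G_B}|f-F|\to0$, where*
$$F(x)=\frac{\gamma x_1+\theta\beta^2\,\big(r(x)/r_0-1\big)}{\gamma^2+\theta^2\beta^2}.$$

The limit does not depend on depth. When $\theta>0$, it uses the norm of $z$, which no low dimensional projection retains. Define
$$r_\pm=r_0\Big(1\pm\frac{\gamma^2}{\theta\beta^2}\Big),\qquad \alpha=\frac{\max\{0,\ \sigma_+^2-r_+^2,\ \phi(r_-)^2-\sigma_-^2\}}{\sigma_+^2-\sigma_-^2}\in[0,1).$$
Here $r_+$ is the value of $r$ at which $F$ vanishes when $x_1=-\gamma$, and $r_-$ is the corresponding value when $x_1=\gamma$.

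**Theorem 4.3.** *In the setting of Theorem 4.2:*

1. *Suppose that $\theta=0$, or that $\theta>0$, $r_-<\sigma_-$ and $\sigma_+<r_+$. Then $\operatorname{rk}_\delta(f)=1$ for each $\delta\in(0,1)$ and all large $d$.*
2. *Suppose that $\theta>0$. For each $\eta>0$ there is $\delta_0>0$ such that, for each $\delta\in(0,\delta_0)$ and all large $d$,*
$$|\operatorname{rk}_\delta(f)/d-\alpha|\le\eta.$$

**Corollary 4.4.** *Let $\beta=1$, $\gamma\ge1$ and $0<s<1$. Take $yx_1$ uniform on $[\gamma,\gamma+1]$, $q_+$ uniform on $[-1,-s]\cup[s,1]$, and $q_-$ uniform on $[-s/3,s/3]$. Every rich classifier depends only on $x_1$, while the lazy classifier has $\alpha\ge1-12\gamma^4s^2$.*

This example meets all the distributional hypotheses of the main theorem of Morwani et al., including bounded density. As $s\to0$, each slab coordinate becomes harder to separate, yet the lazy classifier comes to depend on almost all of them.

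### 4.4 The point mass dataset

The dataset $D$ has $t=0$, and here depth matters. The negative point has small norm, so the higher order terms of $\kappa$ help to fit it. Their contribution vanishes on typical points of large norm, and only the linear share $\omega_L$ remains.

**Theorem 4.5.** *Fix $L$ and $\beta$, let $\gamma=\gamma_d=o(\sqrt d)$, and put*
$$g=\frac{\gamma^2-\beta^2}{\gamma^2+\beta^2},\qquad A=1-\omega_Lg.$$
*For each $\delta\in[0,1/2)$, the lazy classifier on $D$ satisfies*
$$\operatorname{rk}_\delta(f)/d=\big(1-\omega_L^2/A^2\big)_++o(1).\tag{2}$$
*Moreover:*

1. *If $L=1$ and $\liminf\gamma/\beta>\sqrt{2\pi-1}$, then $\operatorname{rk}_0(f)=1$ for all large $d$.*
2. *If $L=1$ and $\limsup\gamma/\beta<\sqrt{2\pi-1}$, then $\operatorname{rk}_\delta(f)=\Omega(d)$.*
3. *If $L\ge2$, then $\operatorname{rk}_\delta(f)=\Omega(d)$ for every such sequence $\gamma$.*

For example, $\omega_2\approx0.414$. With two hidden layers, the fraction in (2) decreases only to about $1/2$ as the margin grows.

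## 5 Input scaling and robustness

The choice $\beta=\sqrt d$ gives a first layer covariance proportional to $\langle x,x'\rangle/d+1$, as in the parametrization of Jacot et al. (2018). It is equivalent to scaling the inputs to have norm of order one. A short argument shows that the two regimes then rely on opposite features.

**Proposition 5.1.** *Fix $L$ and a symmetric dataset with $\gamma\ge1$ and $0\le t<s$, and let $\beta=\sqrt d$. Every rich classifier depends only on $x_1$. On the other hand, there is $\eta>0$ such that, for large $d$, no perturbation of norm at most $\eta\sqrt d$ changes the lazy prediction at any point of the support.*

Hence swapping in the first coordinate of a point from the other class always flips the rich prediction, and never flips the lazy one. This applies to $D$ itself.

## 6 Discussion

The rich regime guarantee of Morwani et al. has no lazy counterpart over IFM, even if rank $d-1$ is allowed. Their positive lazy result rests on the inequality $\omega_1>1/2$, which fails at every greater depth.

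Our theorems concern the two max-margin problems, with bias only in the first layer. They do not address finite width or finite training time. Theorems 4.2 and 4.3 concern the population problem, whose solution depends on rare points at the edge of the support. Theorem 4.1 needs only polynomially many samples, but uses coordinates as large as $d^2$. A formula for the rank on asymmetric IFM datasets remains open.

## A Proofs

Throughout, $Q=P_\perp$ and $K_x=K(\cdot,x)$. Norms of functions are taken in $\mathcal H$, and we write $\rho$ for $\rho(x)$.

### A.1 Rich regime

We need a version of Theorem A.1 of Morwani et al. that allows any $\beta$ and finite samples. The proof follows their primal-dual method. Let $p_\pm=(\pm\gamma,\beta)$ and
$$M=\max_{v\in\mathbb S^1}\big[\phi(\langle v,p_+\rangle)-\phi(\langle v,p_-\rangle)\big].$$
Taking $v=(\cos\chi,\sin\chi)$ with small $\chi>0$ shows that $M>\gamma$. By reflection, the minimum of the same expression is $-M$.

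**Lemma A.1.** *Suppose that $yx_1\ge\gamma$ on $S$, and that $S$ contains $x^-$. Suppose also that some distribution on the points of $S$ with $x_1=\gamma$ has $\mathbb Ez=0$ and $V:=\mathbb Ezz^\top\prec M^2I$. Then every rich classifier depends only on $x_1$.*

For an IFM dataset with $\gamma\ge1$, the hypothesis holds with the uniform distribution on $\{\gamma\}\times\{\pm1\}^n$.

*Proof.* Let $v$ attain $M$. Then $v_1>0$, and
$$\tfrac14\big[\phi(v_1x_1+v_2\beta)-\phi(-v_1x_1+v_2\beta)\big]$$
is an admissible network that is odd and nondecreasing in $x_1$. Its margin is $M/4$.

Now consider any neuron, with weights $v$ on $(x_1,\beta)$, weights $w$ on $z$, and output weight $a$. Set
$$\Delta=\mathbb E\,\phi(\langle v,p_+\rangle+\langle w,z\rangle)-\phi(\langle v,p_-\rangle).$$
Jensen's inequality gives $\Delta\ge-M\|v\|$. For an upper bound, let $b=\phi\big(\langle v,p_+\rangle-\phi(\langle v,p_-\rangle)\big)$, so that $0\le b\le M\|v\|$. Since $\phi(u)-c\le\phi(u-c)$ for $c\ge0$,
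$$\Delta\le\mathbb E|b+\langle w,z\rangle|\le\sqrt{M^2\|v\|^2+w^\top Vw}.$$
On the unit sphere, $|a|\,\|(v,w)\|\le1/2$. Hence $a\Delta/2\le M/4$, strictly if $w\ne0$. The margin of $\nu$ is at most $\mathbb E_\nu[a\Delta/2]$. So every maximizer has $w=0$ almost surely. ∎

### A.2 The point mass dataset

Write $\omega=\omega_L$ and
$$\rho_-=\sqrt{\gamma^2+\beta^2},\qquad\rho_+=\sqrt{\rho_-^2+n},\qquad\varepsilon=\rho_-/\rho_+,\qquad\ell(x)=\frac{\beta^2-\gamma x_1}{\rho_-^2}.$$
Thus $\ell=1$ when $x_1=-\gamma$, and $\ell=-g$ when $x_1=\gamma$. Note that $1-\omega\le A\le2$.

**Lemma A.2.** *For sufficiently small $\varepsilon$, the lazy classifier on $D$ satisfies, at every $x\in\mathbb R^d$,*
$$f(x)\ge(A-C\varepsilon)\rho/\rho_+-C\ell_+,\tag{3}$$
$$\big|f(x)-(A\rho/\rho_+-\omega\ell)\big|\le C\varepsilon\big(1+\rho/\rho_++|\ell|+\ell^2\rho_+/\rho\big).\tag{4}$$
*The constants depend only on $L$ and $\beta$.*

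*Proof.* Let $x^+=(\gamma,\zeta)$, with $\zeta$ uniform on $\{\pm1\}^n$. For any $x$, the mean of $\langle\hat x,\hat x^+\rangle$ is $(\gamma x_1+\beta^2)/(\rho\rho_+)$, which has absolute value at most $\varepsilon$. Its variance is at most $\rho_+^{-2}\le\varepsilon^2/\beta^2$. By (1),
$$\mathbb E\,\kappa(\langle\hat x,\hat x^+\rangle)=c_0+c_1\frac{\gamma x_1+\beta^2}{\rho\rho_+}+O(\varepsilon^2).\tag{5}$$

*Explicit form.* Consider
$$f(x)=\frac{\rho}{\rho_-}\Big[\lambda_+\mathbb E\,\kappa(\langle\hat x,\hat x^+\rangle)-\lambda_-\kappa(\langle\hat x,\hat x^-\rangle)\Big].$$
At every positive point of $D$, the expectation has the same value $k_+=c_0+O(\varepsilon^2)$. So $f$ interpolates the labels exactly when
$$\lambda_+k_+-\lambda_-\kappa(-g\varepsilon)=\varepsilon,\qquad\lambda_-\kappa(1)-\lambda_+\kappa(-g\varepsilon)=1.$$
At $\varepsilon=0$, this system has determinant $c_0(\kappa(1)-c_0)>0$. Hence $\lambda_\pm=(\kappa(1)-c_0)^{-1}+O(\varepsilon)>0$. The first equation then gives
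$$c_0(\lambda_+-\lambda_-)=A\varepsilon+O(\varepsilon^2).\tag{6}$$

*Optimality.* With $\mu=\mathbb EK_{x^+}$, we have
$$f=\Lambda_+\mu-\Lambda_-K_{x^-},\qquad\Lambda_\pm=\frac{\lambda_\pm}{\rho_-\rho_\pm},\qquad\|f\|^2=\Lambda_++\Lambda_-.\tag{7}$$
Any feasible $h$ has $\langle h,f\rangle\ge\Lambda_++\Lambda_-=\|f\|^2$. Thus $f$ is the lazy classifier.

*Estimates.* Substituting (5) and (6),
$$f(x)=(A+O(\varepsilon))\frac{\rho}{\rho_+}+\lambda_+c_1\varepsilon\Big(\frac{2\beta^2}{\rho_-^2}-\ell\Big)-\lambda_-\frac{\rho}{\rho_-}\Big[\kappa\Big(\frac{\ell\rho_-}{\rho}\Big)-c_0\Big].$$
Lemma A.4 below gives $\kappa(u)-c_0\le\kappa(1)u_+$, which yields (3). Applying (1) to the last bracket yields (4). ∎

**Proof of Theorem 4.5.** Here $\varepsilon\to0$. Put $\alpha_d=(1-\omega^2/A^2)_+\le1-\omega^2/4$, and fix $0<\eta<\omega^2/8$.

*Lower bound.* Take any sequence of projections of rank $k\le(\alpha_d-\eta)d$. For the labels $(-,+)$, the mixed point is
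$$u=x^-+Q(2\gamma e_1+\zeta).$$
The variable $\|Q\zeta\|^2$ has mean $d-k-Q_{11}$ and variance at most $2d$. Hence $\rho(u)/\rho_+=\sqrt{1-k/d}+o_p(1)$. Also,
$$\ell(u)=1-\frac{2\gamma^2Q_{11}+\gamma(Q\zeta)_1}{\rho_-^2}.$$
The variable $(Q\zeta)_1$ is symmetric, with variance at most $1$. So $\ell(u)=O_p(1)$, and $\ell(u)\le1$ with probability at least $1/2$. On that event, (4) gives
$$f(u)\ge A\sqrt{1-k/d}-\omega-o_p(1)\ge\sqrt{\omega^2+A^2\eta}-\omega-o_p(1).$$
Therefore $\operatorname{err}(f,P)\ge1/2-o(1)$.

*Upper bound.* Project onto the first $\lceil(\alpha_d+\eta)d\rceil$ coordinates. Mixing two points of one class gives a point of that class. For the labels $(-,+)$, every mixed point satisfies, by (4),
$$f(u)=A\sqrt{1-\alpha_d-\eta}-\omega+o(1).$$
This is negative for large $d$, because $A^2(1-\alpha_d)\le\omega^2$. For the labels $(+,-)$,
$$f(u)=A\sqrt{\alpha_d+\eta}+\omega g+o(1).$$
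This is positive for large $d$ if $g\ge0$. If $g<0$, the same conclusion follows from $A^2\alpha_d=A^2-\omega^2\ge\omega^2g^2+1-\omega^2$. The error is therefore zero, and (2) follows.

*Thresholds.* We have $A-\omega=1-2\omega\gamma^2/(\gamma^2+\beta^2)$. For $L=1$, $(c_0,c_1,\kappa(1))=(1/\pi,1,2)$, so $\omega=\pi/(2\pi-1)$. Thus $A<\omega$ exactly when $\gamma^2>(2\pi-1)\beta^2$, and part 2 follows from (2).

For part 1, take $P=e_1e_1^\top$. By (4), $f(-\gamma,\zeta)=A-\omega+o(1)<0$. By (3) and $g>0$, $f(\gamma,0)>0$.

For $L\ge2$, Lemma A.5 gives $\omega<1/2$. Then $A\ge1-\omega>\omega$, and part 3 follows from (2). ∎

### A.3 The full rank example

Here $\beta=1$ and $\gamma\ge1$ is fixed. By (3), there are constants $a,C>0$ such that, for large $d$, the lazy classifier $f$ on $D$ satisfies
$$f(x)\ge a\rho(x)/\sqrt d-C\ell(x)_+\qquad\text{for all }x.\tag{8}$$
Every point of $D_p$ outside $D$ is positive, with $\ell\le0$ and $\rho\ge d^2$. So $f\ge1$ at these points. Since the support of $D_p$ contains $D$, the function $f$ is also the lazy classifier on $D_p$.

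**Lemma A.3.** *Let $d$ be large in terms of $a,C,\gamma$, and let $f$ be any function satisfying (8). If $\operatorname{rank}Q=m\ge1$, then on $D_p$,*
$$\operatorname{err}(f,P)\ge\tfrac14\big(1-(1-p)^{\max(m-1,1)}\big).$$

*Proof.* Use the labels $(-,+)$. The mixed point and its first coordinate are
$$u=x^-+Q(2\gamma e_1+z),\qquad u_1=-\gamma+2\gamma Q_{11}+(Qz)_1.$$
Index $z$ by $2,\dots,d$, and let $I=\{i\ge2:Q_{ii}\ge d^{-2}\}$.

*Case 1: $I$ is empty.* Since $\operatorname{tr}Q\ge1$, we have $Q_{11}\ge1-1/d$. With probability at least $1/2$, $(Qz)_1\ge0$. Then $u_1\ge\gamma-2\gamma/d$, so $\ell(u)\le2/d$. As $\rho\ge1$, (8) gives $f(u)\ge a/\sqrt d-2C/d>0$.

*Case 2: $I$ is nonempty.* From $m=\operatorname{tr}Q\le1+|I|+n/d^2$, we get $|I|\ge\max(m-1,1)$. With probability $1-(1-p)^{|I|}$, some $i\in I$ has $|z_i|=d^2$. Condition on the magnitudes of all coordinates, and suppose that such an $i$ exists.

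Flipping the sign of $z_i$ moves $Qz$ by $2d^2\sqrt{Q_{ii}}\ge2d$. So at least one of the two signs gives $\|Qz\|\ge d$, and this event has probability at least $1/2$. The event is invariant under $z\mapsto-z$. Hence, with probability at least $1/4$, both $\|Qz\|\ge d$ and $(Qz)_1\ge0$. Then $\ell(u)\le1$ and $\rho(u)\ge d-3\gamma$, so (8) gives $f(u)>0$. ∎

**Proof of Theorem 4.1.** For $p=1/2$, Lemma A.3 gives error at least $1/8$ for every projection other than the identity. Together with Lemma A.1, this proves part 1.

For part 2, let $N'$ count the samples in $\{\gamma\}\times\{\pm1\}^n$. Each sample lies there with probability $1/(2d)$. With probability tending to one, $N'\ge d^3/4$ and the sample contains $x^-$. Condition on $N'$ and on this event. The corresponding sign vectors $\zeta^1,\dots,\zeta^{N'}$ are independent and uniform.

*The lazy classifier.* Denote it by $\hat f$. Since $f$ is feasible for the sample, $\|\hat f\|\le\|f\|$. Let $\hat\mu$ be the average of the $K_{(\gamma,\zeta^j)}$. Then $\langle\hat f,\hat\mu\rangle\ge1$ and $\mathbb E\|\hat\mu-\mu\|^2\le\kappa(1)\rho_+^2/N'$. By (7),
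$$\langle\hat f,f\rangle\ge\|f\|^2-\Lambda_+\|f\|\,\|\hat\mu-\mu\|.$$
Since $\Lambda_+=O(d^{-1/2})$ and $\|f\|=O(1)$,
$$\|\hat f-f\|^2\le2\Lambda_+\|f\|\,\|\hat\mu-\mu\|=O_p(d^{-3/2}).$$
Moreover, $|\hat f(x)-f(x)|\le\sqrt{\kappa(1)}\,\rho(x)\|\hat f-f\|$. So, with probability tending to one, $\hat f$ satisfies (8) with $a/2$ in place of $a$. By Lemma A.3, error below $1/8$ then forces $d^{-(m-1)/n}>1/2$. This means $m<1+n/\log_2d$.

*The rich classifier.* Let $\bar\zeta$ and $\hat V$ be the empirical mean and covariance of the $\zeta^j$. We have $\mathbb E\|\bar\zeta\|^2=n/N'$ and $\mathbb E\|\hat V+\bar\zeta\bar\zeta^\top-I\|_F^2\le n^2/N'$. Hence $\|\bar\zeta\|=O_p(1/d)$ and $\|\hat V-I\|=o_p(1)$. Give $\zeta^j$ the weight
$$\frac1{N'}\Big(1-\langle\zeta^j-\bar\zeta,\hat V^{-1}\bar\zeta\rangle\Big).$$
These weights sum to one, and equal $(1+o_p(1))/N'$ uniformly in $j$. The weighted mean is exactly zero, and the weighted second moment is at most $(1+o_p(1))I$. As $M>\gamma\ge1$ is fixed, Lemma A.1 applies with probability tending to one. Finally, $x_1$ takes only the values $\pm\gamma$, so the projection onto $e_1$ has error zero. ∎

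### A.4 Symmetric datasets

The kernel has the feature map $\Phi(x)=\big(\sqrt{c_j}\,\rho\,\hat x^{\otimes j}\big)_{j\ge0}$. Its first two components show that
$$\|a\rho+wx_1+b\beta\|^2\le a^2/c_0+(w^2+b^2)/c_1.\tag{9}$$

**Proof of Theorem 4.2.** Put $Z=\gamma^2+\theta^2\beta^2$. We bound the norm of $f$, reduce $f$ to three coefficients, and then determine them.

*Step 1: the norm.* On the support, $yF(x)\ge1$. This is immediate if $\theta=0$. Otherwise it follows from $s/r_0-1=\theta$ and $t/r_0-1=-\theta$. Replacing $r(x)$ by $\rho(x)/\sqrt n$ changes $F$ by $O(d^{-1/2})$ on the support. Rescaling by $1+o(1)$ then gives a feasible function. By (9),
$$c_1\|f\|^2\le1/Z+o(1).\tag{10}$$

*Step 2: reduction to three coefficients.* Write $f=\langle T,\Phi\rangle$, with $T=(T_j)$ in the closed span of the features. This representation is unique, and $\|T\|=\|f\|$. Signed permutations of $z$ preserve the kernel and the support. By uniqueness, they preserve $f$ and each $T_j$. Let $v=(x_1,\beta)$.

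The degree zero term is a multiple of $\rho$. By invariance, the degree one term is $wx_1+b\beta$, where $w^2+b^2\le c_1\|f\|^2$.

Invariance also gives $T_2=H\oplus\tau I_n$, where $H$ is a $2\times2$ block acting on $v$. The degree two term is therefore
$$\sqrt{c_2}\,\big(\tau\rho+v^\top(H-\tau I_2)v/\rho\big).$$
On $G_B$, this is a multiple of $\rho$ plus $O(d^{-1/2})$.

For higher degrees, let $U$ flip the coordinates of $z$ by independent uniform signs $\zeta_i$. By invariance, we may replace $\hat x^{\otimes j}$ by $\mathbb E(U\hat x)^{\otimes j}$, whose squared norm is $\mathbb E\langle\hat x,U\hat x\rangle^j$. By Cauchy–Schwarz, the terms with $j\ge3$ sum in absolute value to at most
$$\|f\|\,\rho\,\big(\kappa(1)\,\mathbb E|\langle\hat x,U\hat x\rangle|^3\big)^{1/2}.$$
Now $\rho^2\langle\hat x,U\hat x\rangle=\|v\|^2+\sum_i\zeta_iz_i^2$. The fourth moment of the sum is at most $3\|z\|_4^8$. So the last display is at most
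$$\|f\|\sqrt{\kappa(1)}\,\big(\|v\|^2+2\|z\|_4^2\big)^{3/2}/\rho^2,$$
which is $O(d^{-1/4})$ on $G_B$. Thus there is a coefficient $a$, independent of $B$, such that
$$f(x)=a\rho/\sqrt n+wx_1+b\beta+O(d^{-1/4})\qquad\text{uniformly on each }G_B.\tag{11}$$

*Step 3: the coefficients.* Let $t'=\min(s,t)>0$. The positive support contains $(\gamma,s,\dots,s)$. The negative support contains $(-\gamma,t,\dots,t,0,\dots,0)$, with $\lfloor nt'^2/t^2\rfloor$ entries equal to $t$. Both points lie in $G_B$ for a fixed $B$. By (11),
$$a(s+o(1))+w\gamma+b\beta\ge1-o(1),\qquad a(t'+o(1))-w\gamma+b\beta\le-1+o(1).\tag{12}$$
Eliminate $a$, and use that $w,b$ are bounded. This gives $w\gamma-\theta\beta b\ge1-o(1)$. Together with (10),
$$\Big\|(w,b)-\frac{(\gamma,-\theta\beta)}Z\Big\|^2=w^2+b^2-\frac{2(w\gamma-\theta\beta b)}Z+\frac1Z\le o(1).$$
Substituting these limits into (12),
$$\frac{\theta\beta^2(1+\theta)}{Zs}-o(1)\le a\le\frac{\theta\beta^2(1-\theta)}{Zt'}+o(1).$$
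Both fractions equal $\theta\beta^2/(Zr_0)$. On $G_B$, $r(x)$ is bounded and $\rho/\sqrt n=r(x)+o(1)$. The theorem now follows from (11). ∎

**Proof of Theorem 4.3.** Take any sequence of projections, of rank $k$, and let $u=Px+Qx'$ for labels $(y,y')$. Then $u$ differs from $Pz+Qz'$ by a vector of bounded norm, and
$$u_1=P_{11}x_1+Q_{11}x_1'+\xi,\qquad\xi=(Pz+Qz')_1.\tag{13}$$
The variable $\xi$ is symmetric and independent of $(x_1,x_1')$.

Each coordinate of $Pz+Qz'$ is a linear combination of independent, symmetric, uniformly bounded variables, with squared coefficients summing to at most $1$. Its fourth moment is $O(1)$. Hence $u_1=O_p(1)$ and $\|u\|_4^4=O_p(d)$.

Next, $\|Pz+Qz'\|^2=z^\top Pz+z'^\top Qz'$ has mean $k\sigma_y^2+(d-k)\sigma_{y'}^2+O(1)$ and variance $O(\|P\|_F^2+\|Q\|_F^2)=O(d)$. Consequently,
$$r(u)=R_{yy'}+o_p(1),\qquad R_{yy'}^2=\tfrac kd\,\sigma_y^2+\big(1-\tfrac kd\big)\sigma_{y'}^2.$$
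Both variances are positive, so $\liminf_d\Pr[u\in G_B]\to1$ as $B\to\infty$. Theorem 4.2 gives
$$Zf(u)=\gamma u_1+\theta\beta^2(R_{yy'}/r_0-1)+o_p(1).\tag{14}$$

*Upper bounds.* Project onto the first $k\ge1$ coordinates, so that $u_1=x_1$. If $\theta=0$, (14) shows that the error tends to zero with $k=1$.

If $\theta>0$, then $\sigma_-<r_0<\sigma_+$, so the error for equal labels tends to zero. The error for opposite labels tends to zero if $r_+-R_{-+}$ and $R_{+-}-r_-$ are bounded below by positive constants. This holds for $k=1$ under the hypothesis of part 1. By the definition of $\alpha$, it also holds for $k=\lfloor(\alpha+\eta)d\rfloor$, where we may assume $\eta<1-\alpha$.

*Lower bound.* We may assume $\alpha>\eta$. By the definition of $\alpha$, there is $\eta'>0$ such that one of the following holds for all $k\le(\alpha-\eta)d$:
$$R_{-+}\ge r_++\eta',\qquad\text{or}\qquad R_{+-}\le r_--\eta'.$$
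Take $y=-1$ in the first case and $y=+1$ in the second, with $y'=-y$. Put $c=\theta\beta^2\eta'/(2\gamma r_0)$.

Since $yx_1'\le yx_1$, (13) gives $yu_1\le yx_1+y\xi$. So $yu_1\le\gamma+c$ with probability at least
$$\delta_0:=\tfrac12\Pr[yx_1\le\gamma+c\mid y]>0.$$
On this event, (14) gives $yZf(u)\le-\gamma c+o_p(1)$. Thus every such sequence of projections has error at least $\delta_0-o(1)$. ∎

**Proof of Corollary 4.4.** Lemma A.1 gives the rich statement. Here $\theta=1/2$, $r_+=\frac{2s}3(1+2\gamma^2)\le2\gamma^2s$, and $\sigma_+^2\ge1/3$. Hence $\alpha\ge1-r_+^2/\sigma_+^2\ge1-12\gamma^4s^2$. ∎

**Proof of Proposition 5.1.** Lemma A.1 gives the rich statement. With $\beta=\sqrt d$, the function $\rho/\sqrt d$ is at least $\sqrt{1+s^2}-o(1)$ on the positive support, and at most $\sqrt{1+t^2}+o(1)$ on the negative support. So a fixed linear combination of $\rho/\sqrt d$ and $1=\beta/\sqrt d$ is feasible. By (9), $\|f\|=O(d^{-1/2})$.

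Let $x$ be in the support, and let $\|x-x'\|\le\eta\sqrt d$ with $\eta\le1$. Write $\rho'=\rho(x')$. Then $\rho,\rho'=O(\sqrt d)$, $|\rho-\rho'|\le\eta\sqrt d$ and $\|\hat x-\hat x'\|\le2\eta$. Moreover,
$$\|K_x-K_{x'}\|^2=\kappa(1)(\rho-\rho')^2+2\rho\rho'\big(\kappa(1)-\kappa(\langle\hat x,\hat x'\rangle)\big).$$
By continuity of $\kappa$, this is an arbitrarily small multiple of $d$ when $\eta$ is small. A suitable constant $\eta$ therefore gives $|f(x)-f(x')|\le1/2$. ∎

### A.5 Auxiliary lemmas on the kernel

**Lemma A.4.** *For $u\in[-1,1]$, we have $\kappa(u)-c_0\le\kappa(1)u_+$.*

*Proof.* For $u\ge0$, this follows from the power series. For $u\le0$, we show $\kappa_l(u)\le\kappa_l(0)$ by induction, the case $l=0$ being clear. The functions $\Sigma_l$ and $\psi'$ are nondecreasing, $\psi'\ge0$, and $\kappa_{l-1}(0)\ge0$. Therefore
$$\kappa_l(u)\le\kappa_{l-1}(0)\,\psi'(\Sigma_{l-1}(u))+\Sigma_l(0)\le\kappa_l(0).\qquad∎$$

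**Lemma A.5.** *For every $L\ge2$, we have $\omega_L<1/2$.*

*Proof.* Put $J(h)=h(0)+2h'(0)$. We must show $J(\kappa_L)<L+1$. On power series with nonnegative coefficients, $J$ is additive and submultiplicative.

Let $a_l=\Sigma_l(0)=\cos\chi_l$ with $\chi_l\in(0,\pi/2]$. Let $b_l=\Sigma_l'(0)$ and $\tau_l=2b_l/(1-a_l)$. We have $b_{l+1}=\psi'(a_l)b_l$. Convexity of $\psi$ and $\psi(1)=1$ give $1-a_{l+1}\ge\psi'(a_l)(1-a_l)$. So $\tau_l$ is nonincreasing, and $\tau_l\le\tau_1=\pi/(\pi-1)<\pi/2$ for $l\ge1$.

Since $\tan(\chi/2)\le2\chi/\pi$ on $[0,\pi/2]$, for $l\ge1$ we get
$$J(\psi'\circ\Sigma_l)=1-\frac{\chi_l}\pi+\frac{\tau_l\tan(\chi_l/2)}\pi\le1.$$
The recursion for $\kappa_l$ now gives
$$J(\kappa_{l+1})\le J(\kappa_l)+J(\Sigma_{l+1}).\tag{15}$$

The first values, rounded to four decimals, are:

| $l$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $a_l$ | 0.3183 | 0.4937 | 0.6048 | 0.6810 |
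| $b_l$ | 0.5000 | 0.3016 | 0.2003 | 0.1416 |

Also,
$$\kappa_2(0)=a_1\psi'(a_1)+a_2<0.686,\qquad\kappa_2'(0)=\psi'(a_1)+a_1b_1\psi''(a_1)+b_2<0.959.$$
Hence $J(\kappa_2)<2.61$, $J(\Sigma_3)<1.01$ and $\tau_4<1$. By monotonicity of $\tau_l$, we have $J(\Sigma_l)=a_l+2b_l<1$ for all $l\ge4$. Summing (15) gives $J(\kappa_L)<L+0.62$ for all $L\ge2$. ∎
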